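\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ex}{\mathrm{ex}}

\title{Sharp Degree Thresholds for Approximating\\ the Collapsed $k$-Core Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Collapsed $k$-Core Problem asks for $b$ nodes whose deletion leaves the smallest $k$-core. We judge an algorithm by the $h$-core that it leaves, for some $h\ge k$, and compare this with the optimal $k$-core. Assuming $\mathrm{P}\ne\mathrm{NP}$, we determine for every fixed $k$ the least $h$ at which constant factors in both budget and core size can be achieved in polynomial time: it is $k$ for $k\le2$, and $2k-1$ for $k\ge3$. At $h=2k-1$, rounding a compact linear program gives at most $(2+\varepsilon)b$ deletions and an $h$-core of size at most $O(k/\varepsilon^2)$ times the optimum. At $h=2k-2$, for $k\ge3$, no constant multiple of the budget secures even a factor $n^{1-\varepsilon}$ on $n$-node graphs. When the core has to be emptied with the fewest deletions, the threshold for $k\ge3$ is one unit lower. We give a $2$-approximation at $h=2k-2$ for every $k\ge2$, which extends the classical result for Feedback Vertex Set, and we show that for $k\le h\le2k-3$ a factor $2^{(\log n)^{1-\varepsilon}}$ is NP-hard. In neither problem can the budget factor be a constant below $2$, unless the same is possible for Vertex Cover.
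\end{abstract}

\section{Introduction}
In a standard model of user engagement, a member of a social network stays as long as at least $k$ of her contacts do. The members who stay form the $k$-core. The Collapsed $k$-Core Problem \citep{zhang} measures how fragile the network is by asking for the $b$ members whose loss leaves the smallest $k$-core.

\citet{cerulli} gave the first mathematical programming formulations of this problem. In their experiments the average root gaps exceed $70\%$, and no instance with more than a thousand nodes after pre-processing is solved, although $b\le5$. Their combinatorial lower bound is the size of the $(k+b)$-core, minus $b$. It thus trades an increase of the degree threshold for information about the optimum, but the increase grows with the budget. This raises the question studied here. \emph{By how much must the degree threshold be raised before an efficient method can find good deletion sets, together with lower bounds that certify them?}

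Let $\OPT_k(\G,b)$ be the least size of the $k$-core of a graph $\G$ after at most $b$ node deletions.

\begin{definition}
Let $h\ge k$. An $(h,\alpha,\beta)$-approximation for the Collapsed $k$-Core Problem is a polynomial-time algorithm that deletes at most $\alpha b$ nodes and leaves an $h$-core of size at most $\beta\cdot\OPT_k(\G,b)$.
\end{definition}

We also consider the case in which no core may be left.

\begin{definition}
The Total Collapse Problem asks for the least number $\gamma_k(\G)$ of node deletions that empty the $k$-core. An $(h,\alpha)$-approximation for it is a polynomial-time algorithm that empties the $h$-core with at most $\alpha\,\gamma_k(\G)$ deletions.
\end{definition}

Total collapse is Vertex Cover for $k=1$, Feedback Vertex Set for $k=2$, and deletion to a $(k-1)$-degenerate graph in general.

\paragraph{Contributions}
For both problems and all fixed $k\le h$, we decide whether constant factors are possible, assuming $\mathrm P\neq\mathrm{NP}$. Table~\ref{tab} gives the answer for $k\ge3$. The two problems have different thresholds, $2k-1$ and $2k-2$. Theorem~\ref{th:round} holds for all $k\ge1$, and Theorem~\ref{th:two} gives a $(2,24,4)$-approximation for $k=2$, so no increase of the threshold is needed when $k\le2$. These two theorems are proved against linear relaxations, and so they also provide lower bounds of guaranteed quality. Finally, a constant $\alpha<2$, for any fixed $k$ and $h$, would beat the factor $2$ for Vertex Cover (Proposition~\ref{pr:vc}).

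\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
 & Collapsed $k$-Core Problem & Total Collapse Problem\\
\midrule
$h\ge2k-1$ & $\alpha=2+\varepsilon$, $\beta=\frac{36h}{(h-2k+2)\varepsilon^2}$ (Thm.~\ref{th:round}) & $\alpha=2$ (Thm.~\ref{th:total})\\[1mm]
$h=2k-2$ & no constant $\alpha$ with $\beta=n^{1-\varepsilon}$ (Thm.~\ref{th:hard}) & $\alpha=2$ (Thm.~\ref{th:total})\\[1mm]
$k\le h\le2k-3$ & no constant $\alpha$ with $\beta=n^{1-\varepsilon}$ (Thm.~\ref{th:hard}) & no $\alpha=2^{(\log n)^{1-\varepsilon}}$ (Thm.~\ref{th:hardtotal})\\
\bottomrule
\end{tabular}
\caption{Approximability for fixed $k\ge3$ and $\varepsilon\in(0,1)$. Negative entries assume $\mathrm P\ne\mathrm{NP}$.}
\label{tab}
\end{table}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:not} fixes the notation. Section~\ref{sec:lp} presents the linear relaxation and its rounding. Section~\ref{sec:total} treats total collapse, and Section~\ref{sec:two} strengthens the relaxation for $k=2$. Section~\ref{sec:hard} contains the hardness proofs, and Section~\ref{sec:con} lists what remains open.

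\section{Literature Review}\label{sec:lit}
\citet{zhang} proved that the Collapsed $k$-Core Problem is NP-hard and proposed a greedy heuristic. \citet{luo} showed that its parameterized complexity changes between $k=2$ and $k=3$. \citet{medya} ruled out constant factors for an edge-deletion variant. We know of no earlier constant-factor guarantee for the problem when $k\ge2$ and the optimal core is nonempty.

More is known about total collapse. Feedback Vertex Set has $2$-approximations \citep{bafna,becker}, with a primal-dual interpretation due to \citet{chudak}. For general $k$, \citet{demaine} gave constant-factor algorithms that relax the target degeneracy by a constant factor, and a logarithmic lower bound when the target is not relaxed. The best guarantees we know near $h=2k$ come from work on density. \citet{cck} reach density $\rho/(1-2\varepsilon)$ at $1/\varepsilon$ times the optimal cost of reaching density $\rho$, which yields a $(2k-1,O(k))$-approximation. The logarithmic approximation of \citet{fujito} for matroidal deletion problems, applied to unions of $k-1$ forests, yields a $(2k-2,O(\log n))$-approximation. Theorem~\ref{th:total} lowers both ratios to $2$. By contrast, meeting an integer density target $\rho\ge2$ exactly is hard to approximate within $o(\log n)$ \citep{cck}.

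Several of our tools are borrowed. The relaxation extends the orientation formulations of \citet{ccfkw} and \citet{cck} with variables for the surviving core, and the former paper also uses cycle inequalities. Lemma~\ref{le:lr} is the local-ratio method with reverse deletion \citep{bafna}, analysed against a fractional point as in \citet{baryehuda}. The random-radius cut in Section~\ref{sec:two} is standard in rounding cut relaxations. Amplifying a gap by composing a formula with itself is due to \citet{alekhnovich}, and our contrast between majority and disjunction resembles the promise problems of \citet{austrin}. Cascades have been used before to simulate monotone circuits with feedback \citep{mathieson,luo} and to prove inapproximability of target set selection \citep{chen}. Our simulation differs in that it remains sound up to $h=2k-3$. A threshold at a factor $2$ in the degree also occurs in the parallel approximation of degeneracy \citep{anderson}.

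\section{Notations}\label{sec:not}
The graph $\G=(V,E)$ is simple, $n=|V|$, and $N(i)$ is the neighborhood of node $i$. Throughout,
\[ d:=k-1 .\]
For $U\subseteq V$ let $\deg_U(i)=|N(i)\cap U|$, let $e(U)$ be the number of edges inside $U$, and let $e(U,U')$ be the number of edges between disjoint sets $U$ and $U'$. For a vector $a$ we write $a(U)=\sum_{i\in U}a_i$.

A set $K$ is an \emph{$h$-subcore} if $\deg_K(i)\ge h$ for all $i\in K$. The largest $h$-subcore inside $U$ is denoted by $C_h(U)$, so the $h$-core left after deleting $S$ is $C_h(V\setminus S)$. Note that $C_h(U\setminus S)=C_h(C_h(U)\setminus S)$. The set $C_k(U)$ is obtained by \emph{peeling}, that is, by removing one at a time nodes with at most $d$ remaining neighbors.

A subset $S$ of an $h$-subcore $K$ is \emph{irredundant in $K$} if every $v\in S$ has a \emph{witness}: an $h$-subcore $R_v\subseteq K$ with $R_v\cap S=\{v\}$. In the language of \citet{cerulli}, no collapser is a follower of the others at threshold $h$.

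\section{A linear relaxation and its rounding}\label{sec:lp}

\subsection{LP Formulation}
Let $w_i$ indicate that node $i$ is deleted, let $u_i$ indicate that $i$ is outside the final $k$-core, and let $f_{ij}$ indicate that $i$ is peeled while its neighbor $j$ is still present. Consider
\begin{subequations}\label{eq:lp}
\begin{align}
z=\min\;&\sum_{i\in V}(1-u_i)\\
\text{s.t. }\;& w(V)\le b\\
& u_i\le f_{ij}+f_{ji}+w_i+w_j &&\forall\, i\in V,\ j\in N(i)\label{eq:edge}\\
& \sum_{j\in N(i)}f_{ij}\le d\,(u_i-w_i)&&\forall\, i\in V\label{eq:cap}\\
& 0\le w\le u\le 1,\quad f\ge0.
\end{align}
\end{subequations}
Every deletion set, with any peeling order, gives a feasible point. Indeed, if $u_i=1$ and neither $i$ nor $j$ is deleted, then whichever of the two is peeled first accounts for~\eqref{eq:edge}. Hence $z\le\OPT_k(\G,b)$.

\begin{lemma}\label{le:dens}
Let $(w,u,f)$ be feasible for~\eqref{eq:lp}, and let $K\subseteq V$ be the disjoint union of $Q$ and $A$. Then
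\[
\sum_{i\in Q}(\deg_K(i)-d)\,w_i+\sum_{i\in A}\deg_Q(i)\,w_i+d|A|\;\ge\;\frac12\sum_{i\in Q}\bigl(\deg_K(i)-2d+\deg_A(i)\bigr)u_i .
\]
\end{lemma}
\begin{proof}
Add the constraints~\eqref{eq:edge} with $i\in Q$, using the multiplier $1/2$ if $j\in Q$ and $1$ if $j\in A$. The left side is $\frac12\sum_{i\in Q}(\deg_K(i)+\deg_A(i))u_i$. Every edge involved has total multiplier $1$. So the $w$-terms add up to $\sum_{i\in Q}\deg_K(i)w_i+\sum_{i\in A}\deg_Q(i)w_i$, and by~\eqref{eq:cap} the $f$-terms add up to at most $d\,u(Q)-d\,w(Q)+d|A|$. Rearranging gives the claim.
\end{proof}

\subsection{A local-ratio procedure}
All our algorithms use the following procedure. The vector $w$ serves only in its analysis.

\begin{lemma}\label{le:lr}
Let $c\in\mathbb Q_+^V$, $w\in\mathbb R_+^V$ and $\alpha>0$. Suppose that a polynomial-time routine, given a nonempty $h$-subcore $K$, either declares $K$ \emph{final} or returns a nonzero vector $a\in\{0,\dots,n\}^V$, supported on $K$, such that $a(S)\le\alpha\,a^\top w$ for every $S$ irredundant in $K$. Then one can find in polynomial time a set $S$ with $c(S)\le\alpha\,c^\top w$ for which $C_h(V\setminus S)$ is empty or final.
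\end{lemma}
\begin{proof}
Put $K_1=C_h(V)$ and $c^1=c$. While $K_t$ is neither empty nor final, obtain $a^t$ from the routine and take the largest $\lambda_t$ with $c^{t+1}:=c^t-\lambda_ta^t\ge0$. Choose $v_t\in K_t$ with $c^{t+1}_{v_t}=0$, and put $K_{t+1}=C_h(K_t\setminus\{v_t\})$. This stops at some $K_{m+1}$ with $m\le n$. Now put $S_{m+1}=\emptyset$ and, for $t=m,\dots,1$,
\[
S_t=\begin{cases}S_{t+1}\cup\{v_t\}&\text{if }v_t\in C_h(K_t\setminus S_{t+1}),\\ S_{t+1}&\text{otherwise.}\end{cases}
\]
In both cases $C_h(K_t\setminus S_t)=C_h(K_t\setminus(S_{t+1}\cup\{v_t\}))=C_h(K_{t+1}\setminus S_{t+1})$. Hence $S:=S_1$ satisfies $C_h(V\setminus S)=K_{m+1}$.

By downward induction, $S_t$ is irredundant in $K_t$. The witnesses for $S_{t+1}$ lie in $K_{t+1}$ and so avoid $v_t$, and if $v_t$ is added then $C_h(K_t\setminus S_{t+1})$ is its witness. Since $S\cap K_t=S_t$ and $c^{m+1}$ vanishes on $S$,
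\[
c(S)=\sum_t\lambda_t\,a^t(S_t)\le\alpha\sum_t\lambda_t\,(a^t)^\top w\le\alpha\,c^\top w.\qedhere
\]
\end{proof}

\subsection{Rounding for $h\ge 2k-1$}

\begin{theorem}\label{th:round}
Given $\G$, $b$, $k\ge1$, $h\ge2k-1$ and a rational $\varepsilon\in(0,1]$, one can find in polynomial time a set $S$ with
\[
|S|\le(2+\varepsilon)b\qquad\text{and}\qquad|C_h(V\setminus S)|\le\frac{36h}{(h-2k+2)\varepsilon^2}\;z,
\]
where $z\le\OPT_k(\G,b)$ is the value of~\eqref{eq:lp}.
\end{theorem}
\begin{proof}
Let $(w,u,f)$ be optimal, $\delta=\varepsilon/6$ and $s=h-2d\ge1$. We describe a routine for Lemma~\ref{le:lr}. Given $K$, let $A=\{i\in K:u_i<1-\delta\}$ and $Q=K\setminus A$, so that $|A|\le z/\delta$. Declare $K$ final if $s\delta|Q|\le2d|A|$. In that case
\[
|K|\le\frac z\delta\Bigl(1+\frac{2d}{s\delta}\Bigr)\le\frac{hz}{s\delta^2},
\]
which is the required bound on the core.

Otherwise put $\ex(i)=\deg_K(i)-2d\ge s$, and return $a_i=\ex(i)+d$ for $i\in Q$ and $a_i=\deg_Q(i)$ for $i\in A$. This vector is nonzero because $Q\neq\emptyset$. Let $\Phi=\ex(Q)+a(A)$. As $K$ is not final, $d|A|\le\delta\Phi/2$, and Lemma~\ref{le:dens} gives $a^\top w\ge(1-2\delta)\Phi/2$.

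Let $S$ be irredundant in $K$. Count the pairs $(v,j)$ with $v\in S\cap Q$ and $j\in N(v)\cap R_v$. There are at least $h|S\cap Q|$ of them, and $j\notin S$ in each. A node $j\in A$ occurs in at most $a_j$ pairs. A node $j\in Q$ that occurs in a pair $(v,j)$ has at least $h-1\ge2d$ neighbors in $R_v\setminus\{v\}\subseteq K\setminus S$, so it occurs in at most $\ex(j)$ pairs. Thus $h|S\cap Q|\le\ex(Q\setminus S)+a(A\setminus S)$, and
\[
a(S)=\ex(S\cap Q)+d|S\cap Q|+a(S\cap A)\le\Phi\le\frac2{1-2\delta}\,a^\top w\le(2+\varepsilon)\,a^\top w .
\]
Lemma~\ref{le:lr} with unit costs completes the proof.
\end{proof}

For example, taking $h=3k$ and $\varepsilon=1$ shows that, whatever $k$ and $b$ are,
\[
\tfrac1{108}\,\OPT_{3k}(\G,3b)\;\le\; z\;\le\;\OPT_k(\G,b).
\]

\section{Total collapse for $h=2k-2$}\label{sec:total}
In this section $d\ge1$ and $h=2d$. Fix a nonempty $2d$-subcore $K$, and again let $\ex(i)=\deg_K(i)-2d$. The count above now fails, because $\ex$ may vanish on large parts of $K$. We therefore place the weights on a part of $K$ that is nearly cut off by a single node.

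For $Q\subseteq K$ and $r\in K\setminus Q$, let
\[
\partial(Q,r)=e\bigl(Q,\,K\setminus(Q\cup\{r\})\bigr),\qquad\sigma(Q,r)=\max\{0,\,2d-\deg_Q(r)\}.
\]

\begin{definition}
The pair $(Q,r)$ is a \emph{pocket} if $|Q|\ge2$, $\partial\le2d-1$ and $3\partial+2\sigma\le2d^2+1$. It is \emph{minimal} if no pocket $(Q',r')$ has $Q'\cup\{r'\}\subseteq Q$.
\end{definition}

\begin{lemma}\label{le:pocket}
Every pair with $\partial+\sigma\le2d-1$ is a pocket. A minimal pocket can be found in polynomial time.
\end{lemma}
\begin{proof}
If $Q=\emptyset$ then $\sigma=2d$, and if $|Q|=1$ then $\partial\ge2d-1$ and $\sigma\ge1$. So $\partial+\sigma\le2d-1$ forces $|Q|\ge2$. It also gives $3\partial+2\sigma\le6d-3\le2d^2+1$, because $(d-1)(d-2)\ge0$.

In particular $(K\setminus\{r\},r)$ is a pocket for any $r\in K$. It remains to show how to find, inside a given $Q$, a pocket $(Q',r')$ if there is one. Try every $r'\in Q$. If $d\ge5$, the last condition of the definition follows from $\partial\le2d-1$, since $10d-3\le2d^2+1$. It then suffices to compute, for every two nodes of $Q\setminus\{r'\}$, a minimum edge cut in $\G[K\setminus\{r'\}]$ that separates both from $K\setminus Q$. If $d\le4$, try every set $F$ of at most $2d-1\le7$ edges, and test the union of those components of $\G[K\setminus\{r'\}]-F$ that lie in $Q$. When $F$ is the edge set counted by $\partial(Q',r')$, this union contains $Q'$ and has no larger $\partial$ or $\sigma$, so it forms a pocket with $r'$.
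\end{proof}

Fix a minimal pocket $(Q,r)$. Put $U=Q\cup\{r\}$ and $\rho=\deg_Q(r)+\sigma\ge2d$, and define
\begin{equation}\label{eq:weights}
a_i=\ex(i)+d\ \ (i\in Q),\qquad a_r=\rho-d,\qquad B=e(U)-d|U|+\frac{d(d+1)}2,
\end{equation}
with $a=0$ outside $U$. On $U$ we have $a_i\ge\max\{d,\ \deg_U(i)-d\}$. Summing degrees in $U$ gives
\begin{equation}\label{eq:B}
2B=\ex(Q)+\rho-\partial-\sigma+d^2-d .
\end{equation}

\begin{lemma}\label{le:lower}
If $C_k(V\setminus W)=\emptyset$, then $a(W)\ge B$.
\end{lemma}
\begin{proof}
As $|Q|\ge2$ and $\partial\le2d-1$, some node of $Q$ has at least $d+1$ neighbors in $U$, so $|U|>d$. Let $W'=W\cap U$ if this leaves at least $d$ nodes of $U$. Otherwise let $W'\subseteq W\cap U$ leave exactly $d$ nodes. In both cases $U\setminus W'$ can be peeled completely. Its last $d$ nodes have at most $d-1,\dots,1,0$ neighbors when peeled, so $e(U\setminus W')\le d|U\setminus W'|-d(d+1)/2$. Therefore
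\[
a(W)\ge\sum_{i\in W'}(\deg_U(i)-d)\ge e(U)-e(U\setminus W')-d|W'|\ge B.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:upper}
If $S$ is irredundant in $K$, then $a(S)\le2B$.
\end{lemma}
\begin{proof}
Fix a witness $R_v$ for each $v\in S\cap Q$. A node $i\in R_v$ has at most $\ex(i)$ neighbors in $K\setminus R_v$. Call a node of $Q$ \emph{shared} if it lies in at least two of these witnesses, and let $T_v$ be the set of non-shared nodes of $R_v\cap Q$. The sets $T_v$ are disjoint, $T_v\cap S=\{v\}$, and no shared node is in $S$.

Consider the pair $(T_v\setminus\{v\},v)$. Its value of $\partial$ is at most $\ex(T_v\setminus\{v\})+e(T_v\setminus\{v\},R_v\setminus T_v)$. Its value of $\sigma$ is at most $\deg_{R_v\setminus T_v}(v)$, because $v$ has at least $2d$ neighbors in $R_v$. By minimality of $(Q,r)$ this pair is not a pocket, so Lemma~\ref{le:pocket} gives
\begin{equation}\label{eq:each}
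2d\le\ex(T_v\setminus\{v\})+e(T_v,R_v\setminus T_v).
\end{equation}
Sum~\eqref{eq:each} over $v\in S\cap Q$, and sort the edges counted on the right by their endpoint $j\in R_v\setminus T_v$.
\begin{itemize}
\item At most $\partial$ of them have $j\notin U$.
\item At most $\rho$ of them have $j=r$. There are none if $r\in S$, since then $r$ lies in no $R_v$.
\item In every other case $j$ is shared, say $j\in R_v\cap R_{v'}$ with $v\neq v'$. Every non-shared node of $Q$ lies outside $R_v$ or outside $R_{v'}$. So at most $2\,\ex(j)$ of the counted edges end in $j$.
\end{itemize}
Hence $2d|S\cap Q|\le2\,\ex(Q\setminus S)+\partial+\rho\cdot\mathbf 1[r\notin S]$. Using $\rho/2\le\rho-d$ and then~\eqref{eq:B}, we obtain
\begin{align*}
a(S)&=\ex(S\cap Q)+d|S\cap Q|+(\rho-d)\,\mathbf 1[r\in S]\\
&\le\ex(Q)+\frac\partial2+\rho-d\;=\;2B+\frac{3\partial+2\sigma-2d^2}2\;\le\;2B+\frac12 .
\end{align*}
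Both $a(S)$ and $2B$ are integers, so $a(S)\le2B$.
\end{proof}

\begin{theorem}\label{th:total}
Given $\G$, $k\ge2$ and costs $c\in\mathbb Q_+^V$, one can find in polynomial time a set $S$ with $C_{2k-2}(V\setminus S)=\emptyset$ and
\[
c(S)\le2\min\{c(W):C_k(V\setminus W)=\emptyset\}.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{le:lr} with $h=2d$ and with $w$ the incidence vector of an optimal $W$. The routine never declares a set final and returns the vector~\eqref{eq:weights}. By Lemmas~\ref{le:lower} and~\ref{le:upper} it satisfies the hypothesis with $\alpha=2$.
\end{proof}

\section{Valid inequalities and rounding for $k=2$}\label{sec:two}
Let $k=h=2$, so $d=1$. A walk $v_0,\dots,v_m$ is \emph{non-backtracking} if $v_{t-1}\ne v_{t+1}$ for $0<t<m$. We add two families to~\eqref{eq:lp}:
\begin{align}
u_{v_t}&\le u_{v_0}+u_{v_m}+\sum_{s=1}^{m-1}w_{v_s}&&\text{for every non-backtracking walk and }0<t<m,\label{eq:walk}\\
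u_i&\le w(C)&&\text{for every cycle $C$ and }i\in C.\label{eq:cycle}
\end{align}
Both are valid. If the right side of~\eqref{eq:walk} is zero at an integer solution, then the walk and the surviving core together form a $2$-subcore with no deleted node. Likewise, a cycle with no deleted node survives. Both families are separated by shortest path computations. For~\eqref{eq:walk}, work in the digraph on the oriented edges of $\G$ in which $(i,j)$ points to $(j,l)$ for $l\neq i$. For~\eqref{eq:cycle}, find for each edge a shortest path between its ends that avoids it. The strengthened program can thus be solved in polynomial time by the ellipsoid method. Let $z'\le\OPT_2(\G,b)$ be its value.

\begin{theorem}\label{th:two}
One can find in polynomial time a set $S$ with $|S|\le24b$ and $|C_2(V\setminus S)|\le4z'$.
\end{theorem}
\begin{proof}
Let $(w,u,f)$ be optimal. Let $\ell(v)$ be the minimum of $u_{p_0}+w_{p_1}+\dots+w_{p_m}$ over all paths $p_0,\dots,p_m=v$ with $m\ge0$. Dijkstra's algorithm gives a rooted spanning forest in which $\ell(v)=u_v$ if $v$ is a root, and $\ell(v)=\ell(v')+w_v$ if $v'$ is the parent of $v$.

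For $\tau\in[1/4,3/8]$ let $I=\{v:\ell(v)<\tau\}$, let $S_1$ be the set of nodes outside $I$ with a neighbor in $I$, and let $O=V\setminus(I\cup S_1)$. A node $v$ lies in $S_1$ only if $\ell(v)-w_v<\tau\le\ell(v)$. Hence the average of $|S_1|$ over $\tau$ is at most $8b$. At most $n+1$ different sets $I$ occur, so we can find $\tau$ with $|S_1|\le8b$. No edge joins $I$ to $O$, and we treat the two sets separately.

\emph{The set $I$.} We claim that $u_v<3/4$ for every $v\in C_2(I)$, which gives $|C_2(I)|\le4z'$. This is clear if $v$ is a root. Otherwise let $p$ be a deepest descendant of $v$ in $C_2(I)$, possibly $v$ itself. The node $p$ has at least two neighbors in $C_2(I)$, and none is a child of $p$. So one of them, $q$, is neither a child nor the parent of $p$. Walk down the forest from the root of $p$ to $p$, cross to $q$, and walk up to the root of $q$. This walk is non-backtracking and visits $v$ at an interior position. By~\eqref{eq:walk}, $u_v\le\ell(p)+\ell(q)<2\tau\le3/4$.

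\emph{The set $O$.} Here $u_i\ge\ell(i)\ge1/4$. Apply Lemma~\ref{le:lr} to $\G[O]$ with unit costs and the routine of Theorem~\ref{th:total}. For $d=1$, a pocket has $\partial+\sigma\le1$, so~\eqref{eq:B} shows that the integer $B=e(U)-|U|+1$ is at least $1$. Thus $U$ contains a cycle, and~\eqref{eq:cycle} gives $a^\top w\ge1/4$. Peeling does not decrease $e(U)-|U|$, so $U'=C_2(U)$ satisfies $e(U')-|U'|\ge B-1$. Lemma~\ref{le:dens}, applied to $U'$ with $A=\emptyset$, gives
\[
a^\top w\ge\sum_{i\in U'}(\deg_{U'}(i)-1)w_i\ge\frac18\sum_{i\in U'}(\deg_{U'}(i)-2)\ge\frac{B-1}4 .
\]
Averaging the two bounds gives $a^\top w\ge B/8$. By Lemma~\ref{le:upper} we may take $\alpha=16$, and we obtain $S_2\subseteq O$ with $|S_2|\le16b$ and $C_2(O\setminus S_2)=\emptyset$. Return $S=S_1\cup S_2$.
\end{proof}

\section{Hardness below the thresholds}\label{sec:hard}

\subsection{The Collapsed $k$-Core Problem for $h\le2k-2$}
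Consider a tree node with one parent and $2d-1$ children. While its parent is present, it must lose a majority of its children to be peeled at threshold $k$, but only one child at threshold $2d$. We show that even this advantage does not help an algorithm.

A \emph{majority formula} $F$ is built from variables by AND gates of any fan-in and majority gates (MAJ) of fan-in three. Let $F^\vee$ be $F$ with every MAJ replaced by OR. Let $\mu(F)$ be the least number of true variables in a satisfying assignment of $F$.

We use the following consequence of the 2-to-2 Games Theorem \citep{kms17,kms23}. Given a graph $H$ on $N$ nodes, it is NP-hard to distinguish the \emph{yes} case, where $H$ has an independent set of at least $N/4$ nodes, from the \emph{no} case, where every set of at least $N/100$ nodes contains an edge.

\begin{lemma}\label{le:formula}
From $H$ and $t\ge1$ one can build, in time $N^{O(t)}$, a majority formula $F_t$ with $N^{2t}$ variables, depth $2t$ and fan-in at most $N^5$, such that $\mu(F_t)\le(\frac{15}{16}N^2)^t$ in the yes case and $\mu(F_t^\vee)\ge(\frac{49}{50}N^2)^t$ in the no case.
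\end{lemma}
\begin{proof}
We may assume that $H$ has an edge. Take a variable $X_{pi}$ for each ordered pair of nodes. Let $F_1$ be the AND of the gates $\mathrm{MAJ}(X_{pi},X_{pj},X_{ql})$ over all nodes $p,q,i,j,l$ such that $\{p,q\}$ and $\{i,j\}$ are edges.

If $I$ is independent, let the false variables be those indexed by $I\times I$. Each MAJ gate then has at most one false input, which settles the yes case for $t=1$. In the no case, take an assignment satisfying $F_1^\vee$. Call $p$ \emph{heavy} if $X_{pi}$ is false for at least $N/100$ nodes $i$. Two adjacent heavy nodes would give a gate with three false inputs, so there are fewer than $N/100$ heavy nodes. Hence at most $N^2/100+N^2/100$ variables are false.

For $t>1$, obtain $F_t$ from $F_1$ by replacing each variable $X$ with $F_{t-1}$ on a set of variables private to $X$. As these sets are disjoint, $\mu(F_t)=\mu(F_1)\mu(F_{t-1})$ and $\mu(F_t^\vee)=\mu(F_1^\vee)\mu(F_{t-1}^\vee)$.
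\end{proof}

Let $d\ge2$, let $F$ be a majority formula with $m$ variables, and let $L\ge2d$. We build a graph $\G(F,L)$. Create $2d$ \emph{hubs} for each variable, and define a rooted tree $T(F)$ recursively.
\begin{itemize}
\item For a variable, the tree is one node, which is also joined to the $2d$ hubs of that variable.
\item For an AND gate, the root has as subtrees $2d$ copies of the tree of each input.
\item For a MAJ gate, the root has as subtrees $d-1$, $d-1$ and $1$ copies of the trees of the three inputs.
\end{itemize}
A \emph{chain} has nodes $1,\dots,L$, with $i$ adjacent to $j$ if $0<|i-j|\le d$. A \emph{unit} consists of a chain and $d(d+1)$ copies of $T(F)$. Each root is joined to one chain node, in such a way that all chain nodes get degree exactly $2d$. The graph $\G(F,L)$ consists of $M=2(m+2d)$ identical units, which share only the hubs. Let $n_0$ be the number of nodes outside the chains. It does not depend on $L$, and $n=n_0+ML$.

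\begin{lemma}\label{le:graph}
In $\G=\G(F,L)$ we have $\OPT_k(\G,2d\,\mu(F))\le n_0$. Every set $S$ with $|S|<\mu(F^\vee)$ satisfies $|C_{2d}(V\setminus S)|\ge ML/2$.
\end{lemma}
\begin{proof}
Delete the hubs of the true variables of an optimal assignment for $F$. By induction, every tree node whose subformula is true lies outside the $k$-core. Indeed, such a leaf or AND node keeps at most one neighbor. Such a MAJ node has degree $2d$, and any two of its inputs account for at least $d$ children because $d\ge2$. So all roots are peeled, and then each chain is peeled in the order $1,\dots,L$.

Now let $|S|<\mu(F^\vee)\le m$. Set a variable to true if $S$ contains one of its hubs. This assignment falsifies $F^\vee$. At least $M-m\ge\max\{M/2,2d\}$ units have no chain or tree node in $S$. In each of these units, keep the chain and every tree node that is false in $F^\vee$ together with all its ancestors. Keep also the hubs adjacent to kept leaves. These belong to false variables, so they avoid $S$.

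All roots in these units are kept, so each kept chain node has $2d$ kept neighbors. A kept MAJ node keeps all its $2d-1$ children and the node above it. A kept AND node keeps at least $2d$ children, and a kept leaf keeps $2d$ hubs. A kept hub is adjacent to a kept leaf in each of these units, since they are identical. So the kept nodes form a $2d$-subcore that avoids $S$ and contains at least $M/2$ chains.
\end{proof}

\begin{theorem}\label{th:hard}
Fix $k\ge3$, $k\le h\le2k-2$ and $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, the Collapsed $k$-Core Problem has no $(h,\alpha,n^{1-\varepsilon})$-approximation with constant $\alpha$. Unless $\mathrm{NP}$ has quasi-polynomial-time algorithms, it has none with $\alpha=2^{(\log n)^{1-\varepsilon}}$.
\end{theorem}
\begin{proof}
Take $\G(F_t,L)$ with $L=n_0^{\lceil2/\varepsilon\rceil}$, and let $b=\lfloor2d(\frac{15}{16}N^2)^t\rfloor$. Then $n=N^{O(t)}$, $n_0\le n^{\varepsilon/2}$ and $ML\ge n/2$. Suppose that
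\begin{equation}\label{eq:gap}
\alpha\le1.04^t/(2d).
\end{equation}
In the yes case the algorithm leaves an $h$-core with at most $n^{1-\varepsilon}n_0\le n^{1-\varepsilon/2}$ nodes. In the no case it deletes at most $\alpha b<(\frac{49}{50}N^2)^t$ nodes, so the $2d$-core, and with it the $h$-core, keeps at least $n/4$ nodes. For large $N$ this distinguishes the two cases.

If $\alpha$ is constant, a constant $t$ satisfies~\eqref{eq:gap}, and the reduction is polynomial. For the second claim take $t=\lceil(\log N)^{1/\varepsilon}\rceil$. Then $n$ is quasi-polynomial in $N$ and $(\log n)^{1-\varepsilon}=O(t^{1-\varepsilon^2})=o(t)$, so~\eqref{eq:gap} holds for large $N$.
\end{proof}

\subsection{The Total Collapse Problem for $h\le2k-3$}
At threshold $2d-1$, a cascade can simulate an arbitrary monotone circuit. We use a theorem of \citet{dinur}: for every fixed $\varepsilon>0$, it is NP-hard to approximate within $2^{(\log s)^{1-\varepsilon}}$ the least number $\mu(\Gamma)$ of true variables that satisfy a monotone circuit $\Gamma$ of size $s$.

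\begin{theorem}\label{th:hardtotal}
Fix $k\ge3$, $k\le h\le2k-3$ and $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, the Total Collapse Problem has no $(h,2^{(\log n)^{1-\varepsilon}})$-approximation.
\end{theorem}
\begin{proof}
Let $\Gamma$ have $m$ variables and AND and OR gates of fan-in two. Take $m+1$ copies of its gates over the same variables. Call the variables and the gate copies \emph{items}, and let $p$ be their number. Each item $g$ receives two sets of items, $P_0(g)$ and $P_1(g)$. For $g=g'\vee g''$ they are $\{g'\}$ and $\{g''\}$. For $g=g'\wedge g''$ both are $\{g',g''\}$. For a variable, both are the set of the $m+1$ output gates.

Let $L=2p(2d-1)^2$. The \emph{block} of $g$ has layers $\Lambda_0,\dots,\Lambda_{L+1}$ of $d-1$ nodes each, with consecutive layers completely joined. The nodes of the \emph{inner} layers $\Lambda_1,\dots,\Lambda_L$ are split into groups of $2d-1$, and each group is joined to a new node of the block, called an \emph{outlet}. Join each node of $\Lambda_0$ to $2d-1$ outlets of every item in $P_0(g)$, and each node of $\Lambda_{L+1}$ to $2d-1$ outlets of every item in $P_1(g)$. Each block has $2p(d-1)(2d-1)$ outlets, so this can be done without using any outlet twice. The resulting graph $\G$ has polynomial size.

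We first show that $\gamma_k(\G)\le(d-1)\mu(\Gamma)$. Say that an item \emph{falls} if its inner layers and outlets are outside the $k$-core. If $\Lambda_0$ or $\Lambda_{L+1}$ is outside the $k$-core, then the item falls: the inner layers are peeled in turn from that end, each node having at most $(d-1)+1$ neighbors left, and then each outlet has at most one. If all items of $P_0(g)$ fall, then the nodes of $\Lambda_0$ have at most $d-1$ neighbors left and are peeled. The same holds for $P_1(g)$ and $\Lambda_{L+1}$. Now delete $\Lambda_0$ in the block of each true variable of an optimal assignment. All true gates fall, including the outputs. Then all variables fall, then all gates, and finally all remaining end layers are peeled.

Conversely, let $C_h(V\setminus S)=\emptyset$, so that $C_{2d-1}(V\setminus S)=\emptyset$. We find a satisfying assignment with at most $|S|$ true variables. If $|S|>m$, set all variables to true. Otherwise $S$ avoids the gate blocks of some copy of $\Gamma$. Set a variable to true if its block meets $S$, and suppose that this falsifies $\Gamma$. Let $Z$ consist of the false variables and the false gates of that copy. The output of that copy is in $Z$, and so both $P_0(g)$ and $P_1(g)$ meet $Z$ for every $g\in Z$. In the union of the blocks of $Z$, inner nodes have $2(d-1)+1$ neighbors, while outlets and end-layer nodes have at least $2d-1$. This is a nonempty $(2d-1)$-subcore avoiding $S$, a contradiction.

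An $(h,\alpha)$-approximation therefore approximates $\mu(\Gamma)$ within $(d-1)\alpha$. As $n$ is polynomial in the size $s$ of $\Gamma$, this ratio is at most $2^{(\log s)^{1-\varepsilon/2}}$ for $\alpha=2^{(\log n)^{1-\varepsilon}}$ and large $s$.
\end{proof}

\subsection{The budget factor}

\begin{proposition}\label{pr:vc}
Fix $1\le k\le h$ and $\alpha<2$. If there is an $(h,\alpha)$-approximation for the Total Collapse Problem, or an $(h,\alpha,\beta)$-approximation for the Collapsed $k$-Core Problem with any $\beta$, then Vertex Cover can be approximated within a constant smaller than $2$.
\end{proposition}
\begin{proof}
An algorithm of the second kind, run for $b=0,\dots,n$, yields one of the first kind. Given a graph $H$ with vertex cover number $\kappa$, replace each node by $M>h$ copies and each edge by a complete bipartite graph. The new graph has $\gamma_k\le M\kappa$. If $S$ empties its $h$-core, then the nodes of $H$ with fewer than $h$ undeleted copies form a vertex cover, since otherwise a $K_{h,h}$ survives. This cover has at most $|S|/(M-h)\le\alpha\kappa M/(M-h)$ nodes. Choose the constant $M$ so that $\alpha M/(M-h)<2$.
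\end{proof}

Such an algorithm for Vertex Cover implies $\mathrm P=\mathrm{NP}$ under the Unique Games Conjecture \citep{khotregev}. A recent preprint states the same without the conjecture \citep{openai}.

\section{Conclusion}\label{sec:con}
For fixed $k\ge3$, and assuming $\mathrm P\ne\mathrm{NP}$, constant-factor approximation begins exactly at degree threshold $2k-1$ for the Collapsed $k$-Core Problem and exactly at $2k-2$ for total collapse. From these thresholds on, the budget factors $2+\varepsilon$ and $2$ match the Vertex Cover barrier. Relaxation~\eqref{eq:lp} has size linear in that of the graph, and it can be appended to the formulations of \citet{cerulli} as a bound on their objective. We have not tested it computationally.

Two quantitative questions remain open. The first is the best budget factor for $k=h=2$ with constant $\beta$, where we obtain $24$ against a barrier of $2$. The second is whether the factor $h/(h-2k+2)$ in Theorem~\ref{th:round} is necessary.

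\end{document}
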